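\documentclass[a4paper]{amsart}

\newcommand{\zs}{z^{\sigma}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abold}{\mathbf{a}}
\newcommand{\Ta}{\Theta_{\abold}}
\newcommand{\Tb}{\Theta^{\infty}_{\abold}}
\newcommand{\Ea}{\mathcal{E}_{\abold}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Optimal constants for truncated series estimators]{Optimal constants for truncated series estimators in statistical inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ding and Math\'e showed that the best truncated series estimator attains the squared minimax error on ellipsoids, and hence on general source sets, up to the factor $4.84$. We replace this factor by an explicit constant $C_*\approx3.252$. The bound extends to Besov-type bodies, where $C_*$ is optimal, and it lowers the factor $4.44$ of Donoho, Liu and MacGibbon for quadratically convex sets. On ellipsoids no factor below $C_0\approx3.016$ is possible. We show that $C_0$ is the optimal factor relative to linear estimators, and, for each moderately ill-posed operator, relative to all estimators as the noise level tends to zero.
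\end{abstract}

\maketitle

\section{Introduction}

Let $T\colon X\to Y$ be a compact operator of infinite rank between Hilbert spaces, and suppose that we observe
\[
y^\sigma=Tx+\sigma\xi,
\]
with Gaussian white noise $\xi$ and $\sigma>0$. Denote by $s_1\ge s_2\ge\dots>0$ the singular numbers of $T$, and by $\theta_j$ the coefficients of $x\in(\ker T)^\perp$ in the singular basis. With $\sigma_j:=1/s_j$ the data take the form
\begin{equation}\label{eq:model}
\zs_j=\theta_j+\sigma\sigma_j\xi_j,\qquad j=1,2,\dots,
\end{equation}
where the $\xi_j$ are independent and standard normal. Smoothness will be measured by the following classes. Throughout, $Q>0$, and $\abold=(a_j)$ is positive, non-decreasing and unbounded.

\begin{definition}[Ellipsoids and source sets]
We let
\[
\Ta:=\Big\{\theta:\ \sum_j a_j^2\theta_j^2\le Q^2\Big\},\qquad
A_\varphi:=\set{\varphi(T^*T)v:\ \|v\|\le1}.
\]
Here $\varphi$ is continuous, non-decreasing, and vanishes exactly at $0$. In coordinates, $A_\varphi$ is the ellipsoid with $a_j=Q/\varphi(s_j^2)$.
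\end{definition}

\begin{definition}[Besov-type bodies]
Let $I_1,I_2,\dots$ be the consecutive level sets of the sequence $\abold$. We let
\[
\Tb:=\Big\{\theta:\ \sum_l\Big(\sum_{j\in I_l}a_j^2\sigma_j^2\Big)\max_{j\in I_l}\frac{\theta_j^2}{\sigma_j^2}\le Q^2\Big\}.
\]
\end{definition}

Thus $\Tb\subset\Ta$, with equality if $\abold$ is strictly increasing. Bodies built from weighted $\ell_p$-means on the blocks, $2<p<\infty$, lie between these two sets. More generally, a set $\Theta\subset\ell_2$ is \emph{orthosymmetric} if it is invariant under sign changes of the coordinates, and \emph{quadratically convex} if $\{(\theta_j^2):\theta\in\Theta\}$ is convex.

The squared minimax error on $\Theta$ is
\[
e^2(\Theta,\sigma):=\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\|\hat\theta-\theta\|^2 .
\]
We write $e_L$ if only linear estimators are admitted, and $e_T$ if only the truncation estimators $(\zs_j1_{j\in P})_j$ with finite $P$ are admitted. On ellipsoids an initial segment $P=\{1,\dots,D\}$ is best, and $e_T^2(\Ta,\sigma)$ equals
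\begin{equation}\label{eq:E}
\Ea^2(\sigma):=\inf_{D\ge0}\Big\{\frac{Q^2}{a_{D+1}^2}+\sigma^2\rho_D^2\Big\},\qquad\rho_D^2:=\sum_{j=1}^D\sigma_j^2,
\end{equation}
see \cite[Lemma~1, Remark~2]{DM}. The main theorem of Ding and Math\'e \cite{DM} states that $\Ea(\sigma)\le2.2\,e(\Ta,\sigma)$. It carries over to inverse problems the bound $e_T^2\le4.44\,e^2$ of Donoho, Liu and MacGibbon \cite{DLM}. We ask for the best constants in these bounds.

Two constants appear. They come from estimating a parameter, which equals $\pm\sqrt u$ with equal probabilities, under standard normal noise. The Bayes risk and the linear Bayes risk of this problem are
\[
g(u):=ue^{-u/2}\,\E\frac1{\cosh(\sqrt u\,\xi_1)}\qquad\text{and}\qquad g_0(u):=\frac u{1+u}.
\]
To a concave function $f$ we assign
\[
h_f(u):=f(u)-uf'(u),\qquad\Phi_f(u):=\int_0^u\log\frac{f'(t)}{f'(u)}\,dt,
\]
the latter as long as $f'(u)>0$.

\begin{definition}[The constants]
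Let $u_*\in(0,1)$ and $u_0>0$ be the solutions of $\Phi_g(u_*)=1$ and $\Phi_{g_0}(u_0)=1$. We put
\[
C_*:=1/h_g(u_*),\qquad C_0:=1/h_{g_0}(u_0).
\]
\end{definition}

Explicitly, $u_0-\log(1+u_0)=1/2$ and $C_0=(1+1/u_0)^2=3.0156\ldots$ Lemma~\ref{lem:g} shows that $u_*$ is well defined and that $3.23<C_*<3.274<1.81^2$. Numerically, $C_*\approx3.252$.

Optimality will be shown for each operator with
\begin{equation}\label{eq:M}
\sigma_n^2/\rho_n^2\to0\qquad\text{as }n\to\infty.
\end{equation}
This covers all moderately ill-posed operators, $s_j\asymp j^{-p}$.

\begin{theorem}
In the model \eqref{eq:model} the following holds.
\begin{enumerate}
\item[(i)] For all $\sigma>0$ and all sets $\Tb\subset\Theta\subset\Ta$, in particular for the ellipsoid,
\[
e^2(\Theta,\sigma)\le\inf_{D\ge0}\Big\{\frac{Q^2}{a_{D+1}^2}+\sigma^2\rho_D^2\Big\}\le C_*\,e^2(\Theta,\sigma).
\]
\item[(ii)] For all $\sigma>0$ and every compact, convex, orthosymmetric and quadratically convex set $\Theta$,
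\[
e_T^2(\Theta,\sigma)\le C_*\,e^2(\Theta,\sigma),\qquad e_T^2(\Theta,\sigma)\le C_0\,e_L^2(\Theta,\sigma).
\]
\item[(iii)] Under \eqref{eq:M}, every ellipsoid obeys
\[
\limsup_{\sigma\to0}\frac{\Ea^2(\sigma)}{e^2(\Ta,\sigma)}\le C_0 .
\]
\item[(iv)] For every operator with \eqref{eq:M} there is a sequence $\abold$ such that
\[
\limsup_{\sigma\to0}\frac{\Ea^2(\sigma)}{e^2(\Tb,\sigma)}=C_*
\]
and
\[
\limsup_{\sigma\to0}\frac{\Ea^2(\sigma)}{e^2(\Ta,\sigma)}=\limsup_{\sigma\to0}\frac{\Ea^2(\sigma)}{e_L^2(\Ta,\sigma)}=C_0 .
\]
\end{enumerate}
\end{theorem}

So the constants in (i), in (iii), and in the second bound of (ii) cannot be lowered. For source sets this reads as follows.

\begin{corollary}
For all $\varphi$ and all $\sigma>0$,
\[
e^2(A_\varphi,\sigma)\le\inf_{D\ge0}\set{\varphi^2(s_{D+1}^2)+\sigma^2\rho_D^2}\le C_*\,e^2(A_\varphi,\sigma).
\]
Under \eqref{eq:M} the factor $C_*$ can be replaced by $C_0+o(1)$ as $\sigma\to0$. If, in addition, the singular numbers are distinct, then for some $\varphi$ no number below $C_0$ has this property.
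\end{corollary}

For the last claim, take $\abold$ from (iv) and interpolate the values $\varphi(s_j^2):=Q/a_j$ linearly.

\section{Proof of the theorem}

We abbreviate $\nu_j:=\sigma^2\sigma_j^2$ and $b_j:=Q^2/a_j^2$. The proof has three steps.
\begin{enumerate}
\item We choose the hyperrectangle in $\Theta$ with the largest Bayes risk, and keep those coordinates whose signal-to-noise ratio exceeds a threshold. Averaging over the threshold gives (i) and (ii).
\item On ellipsoids, under \eqref{eq:M}, Gaussian priors asymptotically attain the linear Bayes risk. This gives (iii).
\item For (iv) we construct sets on which a whole range of truncation levels have almost the same error, together with matching estimators.
\end{enumerate}

We start with the averaging argument.

\begin{lemma}\label{lem:average}
Let $f\in C^1[0,\infty)$ be concave and non-decreasing, with $f(0)=0$ and $f'(0)=1$. Suppose that on $[0,\bar u]$ it is $C^2$ with $f'>0$, and that $\Phi_f(\bar u)=1$. Let $\nu_j$ be any numbers with $\inf_j\nu_j>0$, and let $K\subset\ell_1$ be a compact convex set of non-negative sequences. Put $J_f(r):=\sum_j\nu_jf(r_j/\nu_j)$. Then
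\begin{equation}\label{eq:average}
h_f(\bar u)\inf_{P\ \mathrm{finite}}\Big\{\sup_{r\in K}\sum_{j\notin P}r_j+\sum_{j\in P}\nu_j\Big\}\le\max_{r\in K}J_f(r).
\end{equation}
\end{lemma}

\begin{proof}
Since $0\le f'\le1$, the functional $J_f$ is Lipschitz on $K$ and has a maximizer $r^*$. Let $u_j:=r_j^*/\nu_j$. We differentiate along the segment from $r^*$ to $r$, using dominated convergence, and obtain
\begin{equation}\label{eq:foc}
\sum_jf'(u_j)r_j\le M:=\sum_jf'(u_j)r_j^*,\qquad r\in K.
\end{equation}
For $0<t<\bar u$ the set $P_t:=\{j:u_j>t\}$ is finite, and outside of it $f'(u_j)\ge f'(t)$. By \eqref{eq:foc} the infimum in \eqref{eq:average} is therefore at most
\[
\frac M{f'(t)}+\sum_{j:\,u_j>t}\nu_j .
\]
We integrate this bound over $(0,\bar u)$ against $h_f'(t)=-tf''(t)\ge0$. The total mass is $h_f(\bar u)$. Moreover $h_f'/f'=\Phi_f'$, which has integral one. As $h_f$ is non-decreasing on $[0,\infty)$, the left side of \eqref{eq:average} is at most
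\[
M+\sum_j\nu_jh_f(\min\{u_j,\bar u\})\le\sum_j\nu_j\big(u_jf'(u_j)+h_f(u_j)\big)=J_f(r^*).\qedhere
\]
\end{proof}

To apply this to $g$ we need some of its values. Write $g(u)=u\,m(u)$. The Fourier formula $1/\cosh x=\int_0^\infty\cos(xv)/\cosh(\pi v/2)\,dv$ gives
\begin{equation}\label{eq:m}
m(u)=\int_0^\infty\frac{e^{-u(1+v^2)/2}}{\cosh(\pi v/2)}\,dv
=\frac12\sum_{k\in\mathbb Z}\frac{e^{-u(1+k^2)/2}}{\cosh(\pi k/2)}-\frac4{e^{2\pi}-1}+\epsilon(u).
\end{equation}
The second form is Poisson's summation formula, with the Fourier integrals moved to the lines $\operatorname{Im}v=\pm4$. The poles $\pm i$ give the constant term. The remainder $\epsilon(u)$ consists of $4e^{4u}/(e^{6\pi}-1)$, from the poles $\pm3i$, and of the line integrals, which carry a factor $e^{-8\pi}$. On $[0,1.1]$ this yields $|\epsilon|<3\cdot10^{-6}$ and $|\epsilon'|<10^{-5}$. A few terms of the series then produce Table~\ref{tab:g}.

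\begin{table}[ht]
\centering\small
\begin{tabular}{c|ccccccc}
\hline
$u$&0&0.1&0.2&0.3&0.4&0.5&0.6\\
$g$&0&.09087&.16618&.22895&.28133&.32494&.36109\\
$g'$&1&.82489&.68631&.57267&.47755&.39686&.32778\\\hline
$u$&0.7&0.8&0.9&0.97&0.98&1&1.1\\
$g$&.39082&.41501&.43439&.44544&.44686&.44960&.46117\\
$g'$&.26827&.21674&.17200&.14417&.14041&.13304&.09909\\\hline
\end{tabular}
\medskip
\caption{Values of $g$ and $g'$, with errors below $2\cdot10^{-5}$.}
\label{tab:g}
\end{table}

\begin{lemma}\label{lem:g}
On $[0,1.1]$ we have $g''<0<g'$. The equation $\Phi_g(u)=1$ has exactly one solution $u_*$ in this interval. It satisfies $0.97<u_*<0.98$, and $3.23<C_*<3.274$.
\end{lemma}

\begin{proof}
By the integral in \eqref{eq:m}, the function $m_1:=-m'$ is positive, decreasing and log-convex, with $m_1(0)=1$. Hence $u(\log m_1)'(u)\ge\log m_1(u)$, and
\[
g''=-2m_1-um_1'\le-m_1(2+\log m_1).
\]
This is negative on $[0,1.1]$, because $m_1(1.1)=h_g(1.1)/1.1^2>0.29>e^{-2}$. Thus $g'\ge g'(1.1)>0$ there, and $\Phi_g$ and $h_g$ are strictly increasing.

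Next consider
\[
S:=\frac1{10}\sum_{i=1}^{10}\log\frac{10\,\big(g(i/10)-g((i-1)/10)\big)}{g'(1)}.
\]
The table gives $1.066<S<1.069$. On each of the ten subintervals $g'$ varies by a factor less than $1.3$. Jensen's inequality and Hoeffding's lemma, applied to $\log g'$ on each subinterval, show that
\[
1.057<S-(\log1.3)^2/8\le\Phi_g(1)\le S<1.069 .
\]
For $u<1$ the difference $\Phi_g(1)-\Phi_g(u)=\int_u^1t\,(-\log g')'(t)\,dt$ lies between $u\log(g'(u)/g'(1))$ and $\log(g'(u)/g'(1))$. Consequently
\[
\Phi_g(0.97)<1.069-0.077<1<1.057-0.055<\Phi_g(0.98).
\]
Finally, $h_g(0.97)>0.3055$ and $h_g(0.98)<0.3094$.
\end{proof}

\begin{proof}[Proof of (i) and (ii)]
Let $\chi$ equal one on $[0,1]$, zero on $[1.1,\infty)$, and be linear in between. Put $\tilde g(u):=\int_0^ug'\chi$. By Lemma~\ref{lem:g} we may use $(f,\bar u)=(\tilde g,u_*)$ in Lemma~\ref{lem:average}, with $h_f(\bar u)=1/C_*$. We may also use $(g_0,u_0)$, with $h_f(\bar u)=1/C_0$.

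Suppose that $\Theta$ contains the hyperrectangle $\{\theta:\theta_j^2\le r_j\text{ for all }j\}$. Then
\begin{equation}\label{eq:rect}
e^2(\Theta,\sigma)\ge J_{\tilde g}(r),\qquad e_L^2(\Theta,\sigma)\ge J_{g_0}(r).
\end{equation}
Indeed, independent random signs with $\theta_j^2=\min\{r_j,1.1\nu_j\}$ have the Bayes risk $\sum_j\nu_jg(\min\{r_j/\nu_j,1.1\})\ge J_{\tilde g}(r)$. Under random signs with $\theta_j^2=r_j$, a linear estimator with diagonal entries $c_j$ has average risk at least $\sum_j\big((1-c_j)^2r_j+c_j^2\nu_j\big)\ge J_{g_0}(r)$.

For (ii) take $K=\{(\theta_j^2):\theta\in\Theta\}$. By convexity and orthosymmetry each $r\in K$ defines a hyperrectangle in $\Theta$. The infimum in \eqref{eq:average} is $e_T^2(\Theta,\sigma)$, so \eqref{eq:rect} gives both bounds.

In (i) the left inequality follows from \eqref{eq:E}. For the right one we merge each level set into a single coordinate. Let $V_l:=\sum_{j\in I_l}\nu_j$, and let $B_l$ be the value of $b_j$ on $I_l$. Then
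\begin{equation}\label{eq:block}
\theta\in\Tb\quad\Longleftrightarrow\quad\sum_l\frac{V_l}{B_l}\max_{j\in I_l}\frac{\theta_j^2}{\nu_j}\le1 .
\end{equation}
We use Lemma~\ref{lem:average} with the weights $V_l$ and with $K=\{r\ge0:\sum_lr_l/B_l\le1\}$. If $l$ is the first index outside $P$, then the braces in \eqref{eq:average} are at least $B_l+V_1+\dots+V_{l-1}\ge\Ea^2(\sigma)$. So there are $u_l\ge0$ with
\[
\sum_lV_lu_l/B_l\le1\qquad\text{and}\qquad\sum_lV_l\,\tilde g(u_l)\ge\Ea^2(\sigma)/C_* .
\]
By \eqref{eq:block} the hyperrectangle with $r_j=\nu_ju_l$, $j\in I_l$, lies in $\Tb$. Now \eqref{eq:rect} applies.
\end{proof}

The second step is a form of Pinsker's lower bound \cite{Pinsker}. We give the argument in full, since we assume no regularity of $\abold$.

\begin{proof}[Proof of (iii)]
Let $r^*$ maximize $J_{g_0}$ on $K=\{r\ge0:\sum_jr_j/b_j\le1\}$, and let $L:=J_{g_0}(r^*)$. By Lemma~\ref{lem:average} we have $L\ge\Ea^2(\sigma)/C_0$. It suffices to show that $\liminf_{\sigma\to0}e^2(\Ta,\sigma)/L\ge1$.

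From \eqref{eq:foc} we get $g_0'(u_j)b_j\le M$, with equality whenever $r_j^*>0$. Hence $\omega_j:=g_0(u_j)=(1-\sqrt{M/b_j})_+$ is non-increasing and eventually zero. Put $d_j:=\nu_j\omega_j$. Then $L=\sum_id_i\ge\omega_j\sigma^2\rho_j^2$, so that
\[
d_j/L\le\min\set{\sigma_j^2/\rho_j^2,\ \sigma^2\sigma_j^2/L}.
\]
Since $\Ea^2(\sigma)\ge\min\{b_n,\sigma^2\rho_n^2\}$ for each $n$, we have $L/\sigma^2\to\infty$. Together with \eqref{eq:M} this shows that $\eta:=\max_jd_j/L\to0$.

Let $A:=\{j:0<r_j^*/b_j\le\sqrt\eta\}$. This omits at most $\eta^{-1/2}$ indices with $r_j^*>0$, so $\sum_{j\in A}d_j\ge(1-\sqrt\eta)L$. Fix $0<\varepsilon<1/2$. Draw independent $\theta_j\sim N(0,(1-\varepsilon)r_j^*)$ for $j\in A$, and let $\theta_j=0$ otherwise. The sum $\sum_j\theta_j^2/b_j$ has mean at most $1-\varepsilon$ and variance at most $2\sqrt\eta$. Thus $\mathbb P(\theta\in\Ta)\to1$.

The posterior is Gaussian with variances $d_j'\in[(1-\varepsilon)d_j,d_j]$, $j\in A$. By Anderson's inequality every estimator obeys
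\[
\mathbb P\big(\|\hat\theta-\theta\|^2\le(1-2\varepsilon)L\big)\le\mathbb P\Big(\sum_{j\in A}d_j'\xi_j^2\le(1-2\varepsilon)L\Big).
\]
The last sum has mean at least $(1-\varepsilon)(1-\sqrt\eta)L$ and variance at most $2\eta L^2$, so the right side tends to zero. Therefore $e^2(\Ta,\sigma)\ge(1-2\varepsilon)(1-o(1))L$.
\end{proof}

For the third step we must know that nothing was lost by using two-point priors. Let $R(u)$ be the minimax risk for estimating $\vartheta$ from $y\sim N(\vartheta,1)$, given that $\vartheta^2\le u$. We use three known facts.
\begin{enumerate}
\item[(a)] $R(u)$ is the largest Bayes risk of a prior on $[-\sqrt u,\sqrt u]$, and the posterior mean under a least favorable prior is minimax. This is the minimax theorem.
\item[(b)] For $\sqrt u\le1.05$, hence for $u\le1.1$, the estimator $\sqrt u\tanh(\sqrt u\,y)$ is minimax and $R(u)=g(u)$, see \cite{CS}.
\item[(c)] Let $Z$ be a random variable independent of $\xi_1$, and let $W_u$ be its conditional variance given $\sqrt uZ+\xi_1$. Then $\frac d{du}\E W_u=-\E W_u^2$ for $u>0$, see \cite[Prop.~9]{GWSV}.
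\end{enumerate}

\begin{lemma}\label{lem:tangent}
For $0\le t\le0.98$ and all $u\ge0$ we have $R(u)\le h_g(t)+g'(t)u$.
\end{lemma}

\begin{proof}
For $u\le1.1$ this follows from (b) and the concavity of $g$. For $u\ge1.1$ the right side decreases in $t$, its derivative being $g''(t)(u-t)$. By Table~\ref{tab:g} at $t=0.98$ it is enough to show that
\begin{equation}\label{eq:line}
R(u)\le0.309+0.1403\,u,\qquad u\ge1.1 .
\end{equation}

Let $c:=1.1$ and $\delta(y):=\sqrt c\tanh(\sqrt c\,y)$. Denote by $F(u)$ the risk of $\delta$ at $\vartheta=\pm\sqrt u$. Since $\delta'=c-\delta^2$, Stein's identity gives
\[
F(u)=2c+u-\E\psi(cy^2),\qquad\psi(x):=c\tanh^2\sqrt x+2\sqrt x\tanh\sqrt x .
\]
With $x_k:=\pi^2(k-1/2)^2$ we have the classical expansions
\[
\sqrt x\tanh\sqrt x=\sum_{k\ge1}\frac{2x}{x+x_k},\qquad\tanh^2\sqrt x=1-\prod_{k\ge1}(1+x/x_k)^{-2}.
\]
They show that $\psi$ is a positive mixture of the functions $1-e^{-\lambda x}$, $\lambda>0$. Also, $\E e^{-\lambda y^2}=(1+2\lambda)^{-1/2}e^{-u\lambda/(1+2\lambda)}$. It follows that $F''$ is non-increasing.

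As $g$ is the two-point Bayes risk, we have $F\ge g$ with equality at $c$, and hence $F'(c)=g'(c)$. By (b) we have $F\le g(c)$ on $[0,c]$. For $u>c$ the second divided differences therefore obey
\[
F[c,c,u]\le F[0,c,c]\le g'(c)/c .
\]
This means that $F(u)\le\Pi(u):=g(c)+g'(c)\,u(u-c)/c$. Since $\Pi$ increases on $[c,\infty)$, we conclude that $R(u)\le\Pi(u)$ for $u\ge c$. Now $\Pi$ is convex, with $\Pi(1.1)<0.4612$ and $\Pi(1.5)<0.5153$. This proves \eqref{eq:line} on $[1.1,1.5]$.

Let $u\ge1.5$, and let $|Z|\le1$ be non-degenerate. By (c) and Jensen's inequality the function $1/\E W_u$ has derivative at least one. Moreover $1.5\,\E W_{1.5}\le R(1.5)<0.5153$. Thus
\[
1/\E W_u\ge1.5/0.5153+u-1.5\ge u+1.41 .
\]
By (a) we obtain
\[
R(u)\le\frac u{u+1.41}=\min_w\Big\{w^2+(1-w)^2\frac u{1.41}\Big\},
\]
and the choice $w=5/9$ gives \eqref{eq:line}.
\end{proof}

We introduce the non-increasing functions
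\[
G(\kappa):=\sup_{u\ge0}\set{R(u)-\kappa u},\qquad G_0(\kappa):=(1-\sqrt\kappa)_+^2,\qquad\kappa>0.
\]
Both take values in $[0,1]$ and vanish for $\kappa\ge1$, because $R(u)\le\min\{u,1\}$. Lemma~\ref{lem:tangent} and (b) give $G(g'(t))=h_g(t)$ for $t\le u_*$. Put $\mu:=g'(u_*)$. We substitute $b=\mu/g'(t)$ and integrate by parts to find
\begin{equation}\label{eq:dual}
\mu+\int_0^1G(\mu/b)\,db=\mu+h_g(u_*)-\mu\,\Phi_g(u_*)=\frac1{C_*}.
\end{equation}
Likewise $G_0(g_0'(t))=h_{g_0}(t)$, and with $\mu_0:=g_0'(u_0)$ we get
\begin{equation}\label{eq:dual0}
\mu_0+\int_0^1G_0(\mu_0/b)\,db=\frac1{C_0}.
\end{equation}

On a long block, the largest signal-to-noise ratio need not be known to the estimator. We show this by minimizing Stein's unbiased risk estimate \cite{Stein} on the block, as Donoho and Johnstone \cite{DJ} did for thresholding.

\begin{lemma}\label{lem:sure}
For each $\varepsilon>0$ there is $A_\varepsilon<\infty$ with the following property. Let $I$ be a finite index set, $V:=\sum_{j\in I}\nu_j$ and $\bar\nu:=\max_{j\in I}\nu_j$. Then some estimator satisfies, for all $\theta$ and all $\kappa\ge\mu$,
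\[
\E\sum_{j\in I}(\hat\theta_j-\theta_j)^2\le V\big(G(\kappa)+\kappa u+\varepsilon\big)+A_\varepsilon\sqrt{\bar\nu V(1+u)},
\]
where $u:=\max_{j\in I}\theta_j^2/\nu_j$.
\end{lemma}

\begin{proof}
Let $\delta_0(y):=y$. For $1\le i\le\lceil1/(\mu\varepsilon)\rceil$ let $\delta_i$ be the minimax estimator from (a) for $\vartheta^2\le i\varepsilon$. It is bounded, and so is its derivative, which is a posterior variance. Put $y_j:=\zs_j/\sqrt{\nu_j}$, and let $L_i$ be the loss of the estimator $(\sqrt{\nu_j}\,\delta_i(y_j))_{j\in I}$.

If $u\ge1/\mu$, then $\E L_0=V\le V\kappa u$. Otherwise choose $i\ge1$ with $u\le i\varepsilon\le u+\varepsilon$. With $\kappa':=\min\{\kappa,1\}$ we then have $\E L_i\le VR(i\varepsilon)\le V(G(\kappa')+\kappa'(u+\varepsilon))$. In both cases
\[
\min_i\E L_i\le V\big(G(\kappa)+\kappa u+\varepsilon\big).
\]
We select an index $\hat\imath$ that minimizes
\[
S_i:=\sum_{j\in I}\nu_j\big(\delta_i(y_j)^2-2y_j\delta_i(y_j)+2\delta_i'(y_j)\big).
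\]
Observe that
\[
L_i=S_i+\sum_{j\in I}\theta_j^2+N_i,\qquad N_i:=2\sum_{j\in I}\nu_j\big(\xi_j\delta_i(y_j)-\delta_i'(y_j)\big).
\]
Hence $L_{\hat\imath}\le\min_iL_i+2\sum_i|N_i|$. The summands of $N_i$ are independent, and they are centered by Stein's identity. So $\E N_i^2$ is at most $\bar\nu V(1+u)$ times a constant depending only on $\varepsilon$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of (iv)]
By \eqref{eq:M} we can choose $0=n_0<n_1<\dots$ such that
\begin{equation}\label{eq:nk}
\max\set{\rho_{n_{k-1}}^2,\ \sigma_{n_k}^2}\le\rho_{n_k}^2/k^2 .
\end{equation}
Let $\beta_k:=1/k!$. For $1\le i\le k$ we put $b_j:=\beta_k\,i/k$ on the block
\[
I_{k,i}:=\Big\{n_{k-1}<j\le n_k:\ \frac{i-1}k<1-\frac{\rho_{j-1}^2}{\rho_{n_k}^2}\le\frac ik\Big\}.
\]
Then $a_j:=Q/\sqrt{b_j}$ is non-decreasing and unbounded, and its level sets are the non-empty blocks.

Fix $k$, and consider the noise level $\sigma^2:=\beta_k/\rho_{n_k}^2$. We have $b_{D+1}+\sigma^2\rho_D^2\ge\beta_k$ for every $D$. For $n_{k-1}\le D<n_k$ this holds by construction. For smaller $D$ the first summand suffices, and for larger $D$ the second one. Thus
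\begin{equation}\label{eq:Ek}
\Ea^2(\sigma)\ge\beta_k .
\end{equation}

We estimate $\theta_j$ by $\zs_j$ for $j\le n_{k-1}$, and by zero for $j>n_k$. On $\Ta$ these coordinates contribute at most $\beta_k/k^2+\beta_{k+1}=o(\beta_k)$ to the risk. By \eqref{eq:nk} the remaining ones satisfy
\[
\nu_j\le\frac{\beta_k}{k^2},\qquad V_i:=\sum_{j\in I_{k,i}}\nu_j\le\beta_k\Big(\frac1k+\frac1{k^2}\Big),\qquad\sum_{i=1}^kV_i\le\beta_k .
\]

Let $\theta\in\Tb$. On each non-empty block $I_{k,i}$ we use Lemma~\ref{lem:sure} with $\kappa_i:=\mu k/i$ and $u_i:=\max_{j\in I_{k,i}}\theta_j^2/\nu_j$. By \eqref{eq:block} we have $\sum_iV_i\kappa_iu_i\le\mu\beta_k$ and $\sum_iV_iu_i\le\beta_k$. The Cauchy--Schwarz inequality bounds the sum of the square roots, and we arrive at
\[
\frac{e^2(\Tb,\sigma)}{\beta_k}\le\mu+\varepsilon+\Big(\frac1k+\frac1{k^2}\Big)\sum_{i=1}^kG\Big(\frac{\mu k}i\Big)+A_\varepsilon\sqrt{\frac2k}+o(1).
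\]
By \eqref{eq:dual} the right side tends to $1/C_*+\varepsilon$ as $k\to\infty$. Together with \eqref{eq:Ek} and (i) this proves the first claim.

Let now $\theta\in\Ta$ and $\kappa_i:=\mu_0k/i$. On $I_{k,i}$ we use the linear estimator $(1-\sqrt{\kappa_i})_+\zs_j$. Its risk in coordinate $j$ is at most $\nu_jG_0(\kappa_i)+\mu_0\beta_k\theta_j^2/b_j$. Therefore
\[
\frac{e_L^2(\Ta,\sigma)}{\beta_k}\le\mu_0+\Big(\frac1k+\frac1{k^2}\Big)\sum_{i=1}^kG_0\Big(\frac{\mu_0k}i\Big)+o(1),
\]
which tends to $1/C_0$ by \eqref{eq:dual0}. Since $e\le e_L$, the second claim follows from \eqref{eq:Ek} and (iii).
\end{proof}

\begin{remark}
For ellipsoids our conventions on $\abold$ are no restriction. If $\abold$ is bounded, then (i) for $\Theta=\Ta$ follows by applying Lemma~\ref{lem:average} to the first $n$ coordinates, where $\sigma^2\rho_n^2\ge\Ea^2(\sigma)$. Also, the extremal ellipsoid may be taken with strictly increasing weights. Replacing $a_j$ by $a_j\,j/(j+1)$ preserves \eqref{eq:Ek} and changes the last risk bound by a factor $1+o(1)$.
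\end{remark}

\section{Discussion and examples}

The idea of maximizing a concave functional over inscribed hyperrectangles is due to \cite{DLM}, and it was adapted to inverse problems in \cite{DM}. Both studies use the function $\min\{u,1\}$ and a single threshold. They lose a factor $2$ in passing to a hyperrectangle, and another factor $2.22$ in one dimension. For linear estimators the second factor is $2$, which gives $e_T^2\le4e_L^2$. Lemma~\ref{lem:average} works with the Bayes risk itself and treats both losses at once. Averaging over a threshold is a familiar rounding device in combinatorial optimization. Here the density $h_f'$ is chosen so that the average reproduces $J_f$.

Other work goes in different directions. Javanmard and Zhang \cite{JZ} bound the ratio $e_T^2/e^2$ on symmetric polytopes by a logarithmic factor. Neykov \cite{N} characterizes the minimax risk on bounded convex sets up to absolute constants. Pinsker \cite{Pinsker} found the minimax linear estimator on ellipsoids, whose weights we used in the proof of (iv), and Allard \cite{A} relates its risk to metric entropy. We know of no earlier improvement of the factors $4.44$ and $4$. Table~\ref{tab:const} collects the results.

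\begin{table}[ht]
\centering\small
\begin{tabular}{ll|cc|c}
\hline
class&compared with&from \cite{DM,DLM}&here&lower bound\\\hline
$\Tb\subset\Theta\subset\Ta$&$e^2$&--&$C_*$&$C_*$\\
ellipsoids&$e_L^2$&$4$&$C_0$&$C_0$\\
ellipsoids, \eqref{eq:M}, $\sigma\to0$&$e^2$&$4$ (with \cite{Pinsker})&$C_0$&$C_0$\\
ellipsoids&$e^2$&$4.84$, $4.44$&$C_*$&$C_0$\\
quadratically convex sets&$e^2$&$4.44$&$C_*$&$C_0$\\\hline
\end{tabular}
\medskip
\caption{Factors for the squared error, with $C_*\approx3.252$ and $C_0\approx3.016$.}
\label{tab:const}
\end{table}

The last two rows leave a gap, which we have not closed. For ellipsoids alone, and uniformly in $\sigma$, the best replacement for the factor $2.2$ of \cite{DM} lies between $\sqrt{C_0}\approx1.737$ and $\sqrt{C_*}\approx1.803$. Hyperrectangles cannot narrow this range. Indeed, in the proof of (iv) every hyperrectangle inside $\Ta$ has minimax risk at most
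\[
\sum_j\nu_jR(r_j/\nu_j)\le\mu\beta_k+\sum_j\nu_jG(\mu\beta_k/b_j)\le(1/C_*+o(1))\,\beta_k .
\]
So, already for ellipsoids, $C_*$ is the exact worst-case ratio of the truncation risk to the risk of the hardest rectangular subproblem.

The gap disappears if the law of the noise is unknown. Suppose that the $\xi_j$ in \eqref{eq:model} are only assumed to be independent and centered with variance one, and that the error is maximized over their laws as well. Draw $\theta_j=\pm\sqrt{r_j}$ with independent signs. Given $\theta_j$, let $\zs_j$ take the two values $\pm\sqrt{r_j+\nu_j}$, with mean $\theta_j$. This noise is admissible. The posterior mean is an odd function of the two-valued variable $\zs_j$, hence linear, and the Bayes risk is $J_{g_0}(r)$. Thus (i) and (ii) hold with $C_0$ in place of $C_*$ at every noise level. By (iv) this is optimal, since the risk of a linear estimator depends only on the first two moments.

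Finally, we look at the power-type case $s_j=j^{-p}$, $a_j=j^\gamma$. Put $\alpha:=(2p+1)/(2\gamma)$. Then $\sum_{j:\,b_j>b}\sigma_j^2\sim c\,b^{-\alpha}$ as $b\to0$, for some $c>0$. Formula \eqref{eq:E} and Pinsker's theorem give
\[
\Ea^2(\sigma)\sim\min_{b>0}\big\{b+c\sigma^2b^{-\alpha}\big\},\qquad
e^2(\Ta,\sigma)\sim\min_{b>0}\Big\{b+\frac{c\sigma^2b^{-\alpha}}{(1+\alpha)(1+2\alpha)}\Big\}.
\]
The ratio therefore tends to the classical value $\big((1+\alpha)(1+2\alpha)\big)^{1/(1+\alpha)}$. This is about $1.65$, $2.45$, $2.51$ and $2.30$ for $\alpha=1/4$, $1$, $3/2$ and $3$, respectively. The larger value $C_0$ is reached in (iv) by a different kind of smoothness, for which the squared bias decreases just as fast as the variance increases over a whole range of truncation levels.

\end{document}
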